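# A Sharp Limit on Solving Interpretable Kernel Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpretable kernel dimension reduction (IKDR) seeks a linear projection of the data whose kernel matrix depends as strongly as possible on the labels. The iterative spectral method (ISM) optimizes this objective quickly for a large family of kernels, but its guarantees are local. We study how strong a global guarantee any efficient method can have. For classes of $m$ samples each, we prove that it is NP-hard to approximate the optimum within a factor $(1-\varepsilon)m$. This holds for the Gaussian kernel, alone or combined with polynomial kernels, even if the algorithm may return more dimensions than requested. In that form the bound is exact, including its constant: no projection multiplies the objective by more than $m$, so leaving the data unchanged is an asymptotically optimal algorithm. Hardness within $m^{1-\varepsilon}$ persists with standardized features and the median bandwidth. Under randomized reductions, it persists even when all samples lie within $\sqrt2$ bandwidths of one another.

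## 1 Introduction

A linear projection shows how each new feature is built from the original ones, while a kernel dependence measure detects nonlinear structure. IKDR combines the two. It chooses the projection that maximizes the Hilbert Schmidt Independence Criterion (HSIC) [3] between the projected data and the labels. The resulting problem is non-convex and has an orthogonality constraint.

Earlier solvers used optimization on matrix manifolds [4] or added one column at a time [5]. Wu et al. [2] introduced ISM, which repeatedly takes the dominant eigenvectors of a small matrix $\Phi$. Wu, Miller, Chang, Sznaier and Dy [1] extended it from the Gaussian kernel to a family of kernels and their conic combinations. Their guarantees concern second-order necessary conditions at fixed points, given an eigengap, and the existence of a convergent subsequence. Neither compares the output with the global optimum. Since ISM attains the best objective values in their experiments, one may hope for such a comparison, perhaps with a better $\Phi$ or a better initialization.

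Several neighboring problems are known to be hard. These include the spectral norm of a symmetric tensor [6], sparse variable selection for kernel two-sample tests [7], and the kernel max-sliced Wasserstein distance [8], where the projection follows the feature map. Lattice assumptions give average-case hardness of finding a hidden direction [9].

The results closest to ours concern satisfying as many as possible of $N$ linear equations over the rationals. Feige and Reichman [10] proved hardness within $N^{1-\varepsilon}$ under randomized reductions. Guruswami and Raghavendra [11] proved hardness for almost satisfiable systems. These results do not directly control HSIC, which rewards approximate coincidences between any two projected samples. To our knowledge, no approximation threshold was known for IKDR.

In this paper, we show that the threshold is the number of samples in a class.

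**Our Contributions.**

- We prove that projecting before the kernel multiplies the supervised objective by at most the class size $m$.
- We prove that no polynomial-time algorithm achieves the ratio $(1-\varepsilon)m$ unless P = NP. This holds for every fixed number of classes and every fixed target dimension. It matches the first bound when the output dimension is unrestricted.
- We extend both bounds to conic combinations of radial and polynomial kernels. Any radial component moves the threshold from $1$ to $m$.
- We show that the preprocessing and bandwidth rule of [1] do not change the exponent of the lower bound.

## 2 The Supervised Form of Interpretable Kernel Dimension Reduction

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, divided into $k\ge2$ classes of $m=n/k$ samples. Let $Y$ be the one-hot label matrix, $H=I-\frac1n\mathbf 1\mathbf 1^T$, and $\Gamma=HYY^TH$. Given a kernel $\kappa$ and any matrix $W$ with $d$ rows, let $K_{XW}$ have entries $\kappa(W^Tx_i,W^Tx_j)$. The supervised IKDR problem is

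$$
\mathrm{OPT}_q=\max_{W\in\mathbb R^{d\times q},\;W^TW=I}F(W),\qquad F(W)=\operatorname{Tr}(\Gamma K_{XW}).\tag{1}
$$

**Pairs of Classes.** Let $\phi$ be a feature map of $\kappa$, and let $\mu_c$ be the sum of $\phi(W^Tx_i)$ over class $c$. With $\bar\mu$ the average of the $\mu_c$,

$$
F(W)=\sum_c\|\mu_c-\bar\mu\|^2=\frac1k\sum_{c<c'}\Delta_{cc'}(W)^2,\qquad \Delta_{cc'}(W)=\|\mu_c-\mu_{c'}\|.\tag{2}
$$

**Two Reference Values.** If $\kappa$ takes values in $[0,1]$, then $\Delta_{cc'}^2\le2m^2$ and so $F\le(k-1)m^2$. For the Gaussian kernel, this ceiling is approached when the classes collapse to $k$ distant points. By contrast, $K_{XW}=I$ gives $F=(k-1)m$, although such a matrix carries no information about the labels.

**Approximation Ratios.** Inputs and outputs are rational. An algorithm has *ratio* $R$ if it always returns a $W$ with $W^TW=I$ and $F(W)\ge \mathrm{OPT}_q/R$. It is *proper* if $W$ has $q$ columns, and *relaxed* if $W$ may have any number of columns. Lower bounds for relaxed algorithms also apply to proper ones.

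## 3 The Approximation Threshold for a Family of Kernels

**The Family.** We consider conic combinations of radial and polynomial kernels.

**Definition 1.** *A kernel is admissible if*

$$
\kappa(u,v)=f(\|u-v\|^2)+\sum_{j=0}^p\lambda_j(u^Tv)^j,\qquad f(\beta)=\int_0^\infty e^{-s\beta}\,d\nu(s),
$$

*where $\lambda_j\ge0$ and $\nu$ is a finite nonnegative measure. If $\nu\ne0$, we say that $\kappa$ has a radial part, and we rescale $\kappa$ so that $f(0)=1$. We then require that $f$ be computable in polynomial time and that, for some $b>0$, $f(\beta)=O(\beta^{-b})$ as $\beta\to\infty$ and $1-f(\beta)=O(\beta^b)$ as $\beta\to0$.*

This covers the linear, polynomial, Gaussian, and Gaussian + polynomial kernels of [1], as well as $f(\beta)=(1+\beta)^{-1/2}$. The squared and multiquadratic kernels of [1] are not positive semi-definite, and we do not treat them.

**How Much a Projection Can Gain.** Discarding features can increase HSIC; see Liu and Ruan [15]. Our first theorem gives the largest possible increase. Its proof is in Appendix B.

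**Theorem 1.** *Let $\kappa$ be admissible and $W^TW=I$. If $y\in\mathbb R^n$ has $r$ nonzero entries and $\sum_iy_i=0$, then*

$$
y^TK_{XW}\,y\le\frac r2\,y^TK_X\,y.\tag{3}
$$

*Consequently $F(W)\le m\,F(I_d)$. If $\kappa$ has no radial part, then $F(W)\le F(I_d)$.*

With $r$ in place of $r/2$, the Gaussian case follows from Vybíral's variant of the Schur product theorem [14]. Centering supplies the factor of two needed for an exact threshold.

**No Efficient Method Gains More.** Our main theorem states that the two reference values of Section 2 cannot be told apart. Its proof is in Appendix C.

**Theorem 2.** *Fix an admissible kernel with a radial part, $k\ge2$, $q\ge1$, and $\varepsilon\in(0,1)$. It is NP-hard to distinguish the following two kinds of datasets, even when $q<d\le m^\varepsilon$.*

- *Yes: $\mathrm{OPT}_q\ge(1-\varepsilon)(k-1)m^2$.*
- *No: $F(W)\le(1+\varepsilon)(k-1)m$ for every real matrix $W$ with $d$ rows.*

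The No case restricts neither the rank nor the scale of $W$. Therefore, letting the algorithm retune the bandwidth does not help it.

The proof has three lemmas. Lemma 1 builds linear tests such that either one vector passes almost all of them, or every matrix that keeps a distinguished coordinate fails almost all of them. It is a variant of the results in [10, 11], using the encoding of Label Cover from [12] and the amplification method of [13]. Lemma 2 turns the tests into points whose projections have very few accidental coincidences, for all $W$ at once. Lemma 3 cancels the polynomial part of the kernel with a negligible number of extra samples.

**Corollary 1.** *In the setting of Theorem 2, the relaxed algorithm that returns $I_d$ has ratio $m$. Unless P = NP, no polynomial-time algorithm, proper or relaxed, has ratio $(1-\varepsilon)m$. Nor can one guarantee $F(W)\ge\mathrm{OPT}_q-(1-\varepsilon)(k-1)m^2$.*

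For a purely radial kernel, every feasible $W$ is within $(k-1)m^2$ of the optimum. The additive statement is therefore sharp even for proper algorithms.

**Consequences for $\Phi$ and $\Phi_0$.** Corollary 1 applies to any polynomial-time variant of ISM, whatever its surrogate matrix, initialization or restart rule. Moreover, Lemma 3 lets the hard instances have equal class moments up to any fixed order. On these instances the initialization $\Phi_0=\pm X^T\Gamma X$ of [1] vanishes, and raising its Taylor order by a fixed amount does not help.

## 4 Hardness under the Experimental Settings

**Settings.** The experiments in [1] center each feature and scale it to unit variance. They then use the kernel $e^{-\|u-v\|^2/2\sigma^2}$, with $\sigma$ the median pairwise distance. We call this the *standard protocol*. The samples constructed for Theorem 2 are many bandwidths apart, so one might hope that the protocol, or a bound on the diameter, removes the difficulty.

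**Results.** Neither restriction changes the exponent. We prove the following in Appendix D.

**Theorem 3.** *Fix $k=2$, $q\ge1$ and $\varepsilon\in(0,1)$, and use the standard protocol.*

1. *Unless P = NP, no polynomial-time algorithm, proper or relaxed, has ratio $m^{1-\varepsilon}$.*
2. *Unless NP $\subseteq$ BPP, the same holds for datasets whose diameter after standardization is at most $\sqrt2\,\sigma$.*

Part 2 uses superoscillation [16], in which a combination of low frequencies imitates a high one. In Lemma 5, a sample at distance $R\sigma$ from the origin is replaced by $O(R^2+\log n)$ labeled samples near the origin. The new samples reproduce its contribution for every projection, up to a common scale and a small error. That scale can be exponentially small, so part 2 concerns relative error only.

## 5 Conclusion

The local guarantees of ISM cannot be turned into a nontrivial worst-case global guarantee for any admissible kernel with a radial part, unless P = NP. When the output dimension is free, the best efficient ratio is $(1-o(1))m$, and the identity attains it. For algorithms that must return exactly $q$ columns, the same lower bound holds, but we do not know whether the ratio $m$ is attainable. An explanation of the good practical performance of ISM must use properties of the data beyond standardization, the median bandwidth and bounded diameter.

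## Appendix A. Results Used from the Literature

A Label Cover instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and a possibly partial map $\pi_{uv}:\Sigma\to\Sigma$ for each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. The value of the instance is the largest fraction of edges that a labeling satisfies.

**Fact 1** ([17], Corollary 1.4). *For every $\alpha>0$, it is NP-hard to distinguish value $1$ from value at most $(\log S)^{-\alpha}$, where $S=|E||\Sigma|$.*

Edge weights, if present, can be removed by replacing an edge of normalized weight $w$ with $\lfloor2w|E|\rfloor$ parallel edges. This preserves value $1$ and at most doubles any other value.

**Fact 2** ([18]). *There is a constant $c_0$ with the following property. For all integers $b\ge4\ell\ge4$, there is a map $\mathrm{Ext}:\{0,1\}^b\times[D]\to\{0,1\}^{2\ell}$ with $D\le b^{c_0}$, computable in time polynomial in $b$. If its arguments are independent, the first uniform on any set of at least $2^{4\ell}$ strings and the second uniform on $[D]$, then its output is within total variation distance $1/4$ of uniform.*

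**Fact 3** ([19]). *Let $P$ be an average of terms $\pm z_az_bz_c$, each with three distinct variables. For every $\eta\in(0,1/2)$, it is NP-hard to distinguish $\max P\ge1-\eta$ from $\max P\le\eta$, where the maximum is over $\pm1$ assignments.*

In each reduction, we assume that the source instance is larger than a constant depending on the fixed parameters.

## Appendix B. Proof for Theorem 1

Inequality (3) is linear in $\kappa$, so we treat each component separately. We may assume $y\neq0$, and hence $r\ge2$. For $\kappa=(u^Tv)^j$,

$$
y^TK_{XW}y=\Big\|(W^T)^{\otimes j}\sum_iy_ix_i^{\otimes j}\Big\|^2\le\Big\|\sum_iy_ix_i^{\otimes j}\Big\|^2=y^TK_Xy.
$$

For $\kappa=e^{-s\|u-v\|^2}$, we represent samples by rank-one operators, as in [20]. Complete $W$ to an orthogonal matrix $[W,W_\perp]$. Gaussian kernel matrices are positive semi-definite, so there are unit vectors $a_i,b_i\in\mathbb R^n$ with

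$$
a_i^Ta_j=e^{-\frac s2\|W^T(x_i-x_j)\|^2},\qquad b_i^Tb_j=e^{-\frac s2\|W_\perp^T(x_i-x_j)\|^2}.
$$

Let $Z=\sum_iy_i\,(a_ia_i^T)\otimes(b_ib_i^T)$, and let $\operatorname{Tr}_2$ denote the partial trace over the second factor. Then $\operatorname{Tr}_2Z=\sum_iy_ia_ia_i^T$, and

$$
\|Z\|_F^2=y^TK_Xy,\qquad\|\operatorname{Tr}_2Z\|_F^2=y^TK_{XW}y.
$$

If $Z=0$, there is nothing to prove. Otherwise, split $Z=Z_+-Z_-$ into its positive and negative parts. Since $\operatorname{Tr}Z=\sum_iy_i=0$, they have the same trace $t>0$. Their ranks satisfy $r_++r_-\le r$. By Cauchy–Schwarz,

$$
\|Z\|_F^2\ge\frac{t^2}{r_+}+\frac{t^2}{r_-}\ge\frac{4t^2}{r}.
$$

The matrices $A_\pm=\operatorname{Tr}_2Z_\pm$ are positive semi-definite with trace $t$. Hence $\operatorname{Tr}(A_+A_-)\ge0$ and $\|A_\pm\|_F\le t$. It follows that $\|A_+-A_-\|_F^2\le2t^2$, which proves (3).

Finally, let $y$ be the difference of two class indicators, so that $r=2m$. Summing over pairs of classes in (2) gives the statements about $F$. $\square$

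## Appendix C. Proofs for Theorem 2 and Corollary 1

**Lemma 1.** *Fix $\delta>0$ and an integer $C\ge18$. Consider inputs consisting of vectors $h_1,\dots,h_M\in\{0,\pm1\}^d$ with $d\le M$, a coordinate vector $e_0$, and nonempty sets $T_1,\dots,T_N\subseteq[M]$ with $N\ge M^C$. It is NP-hard to distinguish the following cases.*

- *Yes: there is a $z\in\{0,1\}^d$ with $z^Te_0=1$ such that, for all but at most $\delta N$ indices $i$, $z^Th_j=0$ for every $j\in T_i$.*
- *No: for every $W$, all but at most $N^{1/3}$ indices $i$ satisfy $\max_{j\in T_i}\|W^Th_j\|\ge\|W^Te_0\|/M^2$.*

*Proof.* Apply Fact 1 with $\alpha=c_0+1$, and put $g=\lfloor(\log S)^\alpha\rfloor$.

**The vectors.** Use coordinate vectors $e_0$, $e_{u,a}$ and $e_{v,b}$, for $u\in U$, $v\in V$ and $a,b\in\Sigma$. The *consistency vectors* are

$$
\sum_be_{v,b}-e_0\quad(v\in V),\qquad\sum_{a:\,\pi_{uv}(a)=b}e_{u,a}-e_{v,b}\quad(uv\in E,\ b\in\Sigma).
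$$

The *sparsity vectors* consist of one copy of $e_{u,a}$ for each $(uv,a)\in E\times\Sigma$. Together these are $h_1,\dots,h_M$, with $M=|V|+2S$. In particular, $d\le M\le3S$ and $M\ge2|\Sigma|$.

**The sets.** Choose $Q=2^\ell$ with $Mg\le Q<2Mg$, and identify the sparsity indices with distinct elements of $\mathbb F_Q$. Fix $B\subseteq\mathbb F_Q$ of size $\lceil2Q/(g|E|)\rceil$. Its density lies between $2/(g|E|)$ and $3/(g|E|)$.

For $\omega\in\mathbb F_Q^2$, let $J_\omega$ be the set of sparsity indices $j$ with $\omega_1j+\omega_2\in B$. For uniform $\omega$, the events $j\in J_\omega$ are pairwise independent. Thus, for any set $J$ of sparsity indices:

(i) if $|J|\le|E|$, then $J_\omega$ meets $J$ with probability at most $3/g$, by the union bound;

(ii) if $|J|\ge g|E|$, then $J_\omega$ meets $J$ with probability at least $1/2$, by Chebyshev's inequality.

Apply Fact 2 with $b=(C-2)\ell$, and identify its outputs with $\mathbb F_Q^2$. For each $i=(\rho,\omega)\in\{0,1\}^b\times\mathbb F_Q^2$, let $T_i$ consist of all consistency indices together with

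$$
\bigcup_{t\in[D]}J_{\mathrm{Ext}(\rho,t)+\omega}.
$$

There are $N=Q^C$ sets, and the construction takes polynomial time.

**Yes case.** Take a labeling of value $1$. Let $z$ equal $1$ at coordinate $0$ and at the chosen labels, and $0$ elsewhere. It is orthogonal to every consistency vector and to all but $|E|$ sparsity vectors. For uniform $i$, each $\mathrm{Ext}(\rho,t)+\omega$ is uniform. By (i), the fraction of sets $T_i$ containing one of these $|E|$ indices is at most $3D/g$. Since $D=O((\log S)^{c_0})$, this fraction is at most $\delta$.

**No case.** We may assume $\theta=\|W^Te_0\|/M^2>0$. Call a vector $h$ *long* if $\|W^Th\|\ge\theta$. If a consistency vector is long, every $T_i$ has the required property. Suppose that none is.

We have $\|W^Te_0\|\ge4|\Sigma|^2\theta$. By the first kind of consistency vector, each $v$ has a label $b(v)$ with $\|W^Te_{v,b(v)}\|\ge3|\Sigma|\theta$. By the second kind, each edge $uv$ has a label $a$ with $\pi_{uv}(a)=b(v)$ and $e_{u,a}$ long.

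Let $L_u$ be the set of labels $a$ for which $e_{u,a}$ is long. Label each $v$ by $b(v)$, and each $u$ by a uniform element of $L_u$. Bounding the expected fraction of satisfied edges and applying Jensen's inequality gives

$$
\frac1g\ge\frac1{|E|}\sum_{uv\in E}\frac1{|L_u|}\ge\frac{|E|}{\sum_{uv\in E}|L_u|}.
$$

Hence at least $g|E|$ sparsity vectors are long. By (ii), at least half of the sets $J_{\omega'}$ contain a long vector.

Fix $\omega$. Suppose that $Q^4$ strings $\rho$ gave sets $T_{(\rho,\omega)}$ with no long vector. The extractor's output on these strings would then avoid at least half of its range, contradicting Fact 2. So at most $Q^6\le N^{1/3}$ sets contain no long vector. $\square$

Next, we encode each test as one point. Number the pairs $(i,j)\in[N]\times[M]$ by $r=1,\dots,NM$, and put

$$
s(i,j)=r+2NMr^2,\qquad v_i=\sum_{j\in T_i}10^{s(i,j)}h_j.
$$

The exponents form a Sidon set: every nonzero difference arises from at most one ordered pair. Indeed, the difference modulo $2NM$ determines $r-r'$, and the difference itself then determines $r+r'$. The entries of $v_i$ have polynomially many bits.

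**Lemma 2.** *For every $W$, one can delete at most $M^2$ indices from $[N]$ so that any two remaining indices $i\ne i'$ satisfy*

$$
\|W^T(v_i-v_{i'})\|\ge\tfrac12\max_{j\in T_i}\|W^Th_j\|.
$$

*Proof.* Consider the nonzero terms $10^{s(i,j)}W^Th_j$ with $j\in T_i$. Say that two terms *clash* if the ratio of their norms lies in $(1/3,3)$. Terms with the same $j$ never clash.

Fix $j\ne j'$. A clash between $(i,j)$ and $(i',j')$ confines $10^{s(i,j)-s(i',j')}$ to an interval that depends only on $j,j'$ and whose endpoints have ratio $9$. This determines the difference of the exponents, and hence both $i$ and $i'$. There are therefore at most $\binom M2$ clashes. Delete every index involved in one.

For remaining $i\ne i'$, the vector $W^T(v_i-v_{i'})$ is a signed sum of terms, no two of which clash. Its norm is at least $1-\frac13-\frac19-\dots=\frac12$ times that of its largest term. All weights are at least $1$, so the claim follows. $\square$

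**Lemma 3.** *Fix $p$ and $k$. Given $k$ classes of equally many rational points in $\mathbb R^d$, one can add $N_0\le k(2d)^p$ rational points to each class, in polynomial time, so that every polynomial of degree at most $p$ has the same sum over each class.*

*Proof.* For vectors $u_1,\dots,u_j$, call the signed point set

$$
\sum_{A\subseteq[j]}(-1)^{j-|A|}\,\delta_{\sum_{l\in A}u_l}
$$

a *box*. It acts on polynomials as a $j$-fold finite difference. It annihilates those of degree less than $j$, and acts as $\partial_{u_1}\cdots\partial_{u_j}$ on those of degree $j$.

Given a monomial of degree $j\ge1$, let $u_1,\dots,u_j$ be the coordinate vectors of its factors, with $u_1$ multiplied by a rational number. This box takes any prescribed rational value on the given monomial, and it vanishes on all other monomials of degree at most $j$.

Correct the degrees $j=1,\dots,p$ in turn. For each class $c$, this gives a sum of boxes $\nu_c^+-\nu_c^-$ whose moments up to order $p$ equal those of class $1$ minus those of class $c$. The multisets $\nu_c^+$ and $\nu_c^-$ have equal size, at most $\sum_{j=1}^p2^{j-1}d^j\le(2d)^p$. Since there are only $p$ rounds, the bit lengths remain polynomial.

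Add $\nu_c^++\sum_{c'\ne c}\nu_{c'}^-$ to class $c$. Every class receives the same number of points, and its moments become those of class $1$ plus those of $\sum_{c'}\nu_{c'}^-$. $\square$

*Proof of Theorem 2.* Apply Lemma 1 with $\delta=\varepsilon/8$ and $C\ge\max(18,\,3p+3,\,2/\varepsilon)$. By Definition 1, a fixed integer power $\Lambda$ of $N$ satisfies

$$
f(\beta)\ge1-N^{-2}\ \text{ for }\beta\le\Lambda^{-2},\qquad f(\beta)\le N^{-2}\ \text{ for }\beta\ge\Lambda^2.
$$

Let $L=2k\Lambda^3M^3$. Class $c\in[k]$ starts with the points

$$
x_{i,c}=Lv_i+c\Lambda M\,e_0,\qquad i\in[N].
$$

Apply Lemma 3, and then append $q$ zero coordinates. We have $m=N+N_0$ with $N_0\le N^{1/3}$, and the dimension is at most $M+q\le m^\varepsilon$.

By Lemma 3, the polynomial part of $\kappa$ contributes zero to $F(W)$ for every $W$. We may therefore take $\phi$ to be the feature map of the radial part. Its values are unit vectors with nonnegative inner products, so any two are at distance at most $\sqrt2$. Fix $c\ne c'$ and put

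$$
\psi_i=\phi(W^Tx_{i,c})-\phi(W^Tx_{i,c'}).
$$

Then $\Delta_{cc'}(W)$ differs from $\|\sum_i\psi_i\|$ by at most $\sqrt2N_0$.

**Yes case.** Let the columns of $W$ be $z/\|z\|$ and $q-1$ of the appended coordinate vectors. For at least $(1-\delta)N$ indices,

$$
W^Tx_{i,c}=(c\Lambda M/\|z\|,0,\dots,0).
$$

The corresponding $\psi_i$ are all equal. Since $\|z\|\le M$, their squared norm is at least $2(1-N^{-2})$. Hence $\Delta_{cc'}\ge\sqrt2\,(1-2\delta-o(1))m$, and (2) gives $F(W)\ge(1-\varepsilon)(k-1)m^2$.

**No case.** Let $W$ be arbitrary. If $\|W^Te_0\|\le1/(k\Lambda^2M)$, then the two projected points defining $\psi_i$ are within $1/\Lambda$ of each other. Thus $\|\psi_i\|\le\sqrt2/N$ and $\|\sum_i\psi_i\|\le\sqrt2$.

Otherwise, delete the exceptional indices of Lemmas 1 and 2. There are at most $2N^{1/3}$ of them. In each class, the remaining projected points are at mutual distance at least

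$$
\frac L2\cdot\frac{\|W^Te_0\|}{M^2}\ge\Lambda.
$$

The sum of their feature vectors therefore has squared norm at most $N+N^2\cdot N^{-2}=N+1$. The sums for $c$ and $c'$ have nonnegative inner product, so their difference has squared norm at most $2N+2$.

In both situations, $\Delta_{cc'}\le\sqrt{2N+2}+3\sqrt2\,N^{1/3}$. By (2), $F(W)\le(1+\varepsilon)(k-1)m$. $\square$

*Proof of Corollary 1.* The upper bound is Theorem 1. For the lower bounds, apply Theorem 2 with $\varepsilon/3$. On Yes instances, an algorithm with ratio $(1-\varepsilon)m$ returns a value of at least $(1+2\varepsilon/3)(k-1)m$. One with the additive guarantee returns at least $(2\varepsilon/3)(k-1)m^2$. On No instances, every output has value at most $(1+\varepsilon/3)(k-1)m$. Evaluating $F$ at the output to within $1$ distinguishes the cases. $\square$

## Appendix D. Proof for Theorem 3

In this appendix the kernel is $e^{-\|u-v\|^2/2}$, and the labels are $y_i=\pm1$ with $\sum_iy_i=0$. We use the feature map $\phi(u)(\omega)=e^{\mathrm i\omega^Tu}$ into $L^2$ of the standard Gaussian measure. Then $F=\Delta^2/2$, where

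$$
\Delta(W)^2=\mathbb E_\omega\Big|\sum_iy_i\,e^{\mathrm i(W\omega)^Tx_i}\Big|^2.\tag{4}
$$

Lemma 4 gives hard instances of moderate radius. Lemma 5 shrinks them, and Lemma 6 makes them conform to the protocol.

**Lemma 4.** *Fix $q$ and $\eta\in(0,1/6)$. A randomized polynomial-time reduction maps instances of Fact 3 to balanced datasets of $2N$ integer points of norm at most $N^{2\eta}$, in dimension $q+30\le d\le N^\eta$. With probability $1-o(1)$:*

- *in the Yes case, some orthonormal $W\in\mathbb R^{d\times q}$ has $\Delta(W)\ge N^{1-3\eta}$;*
- *in the No case, every $W$ has $\Delta(W)\le3N^{1/2+\eta}$.*

*Proof.* Use one coordinate for each variable, a coordinate $e_0$, and $q+30$ unused coordinates. Let $N=2^t$ be the least power of two with $N^\eta\ge d$.

Draw $N$ independent pairs $(u_i,y_i)$ as follows. Choose $t$ independent uniform terms of $P$. Let $y_i$ be the product of their signs. Let $u_i$ be the sum of the coordinate vectors of their $3t$ variables, each with an independent random sign. Then

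$$
\mathbb E\,y_ie^{\mathrm i\xi^Tu_i}=P(\cos\xi)^t,
$$

with the cosine taken coordinatewise.

The function $Z(\xi)=\sum_iy_ie^{\mathrm i\xi^Tu_i}-NP(\cos\xi)^t$ is $2\pi$-periodic and $6tN$-Lipschitz in the maximum norm. Apply Hoeffding's inequality to its real and imaginary parts on the grid of spacing $2\pi/N$. Both are at most $N^{1/2+\eta}/4$ in absolute value on the whole grid, except with probability at most $4N^d\exp(-N^{2\eta}/32)=o(1)$. We may therefore assume that $\sup_\xi|Z(\xi)|\le N^{1/2+\eta}$.

The dataset consists of the points $2d\,u_i$ with label $y_i$ and the points $2d(u_i+e_0)$ with label $-y_i$. Their norms are at most $2d(3t+1)\le N^{2\eta}$.

In the No case, $|P|\le\eta$ on the solid cube, because $P$ is odd and multilinear. The sum in (4) thus has modulus at most $2(N^{1/2+\eta}+N\eta^t)\le3N^{1/2+\eta}$.

In the Yes case, let $z\in\{0,1\}^d$ mark coordinate $0$ and the variables that a maximizing assignment sets to $-1$. Let the columns of $W$ be $z/\|z\|$ and $q-1$ unused coordinate vectors. The projected points lie on a line, at sites $2dj/\|z\|$ with integer $-3t\le j\le3t+1$. Let $n_j$ be the sum of the labels at site $j$. Since $(1-\eta)^t\ge N^{-2\eta}$,

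$$
\sum_j(-1)^jn_j=2\sum_iy_ie^{\mathrm i\pi z^Tu_i}\ge2\big(N^{1-2\eta}-N^{1/2+\eta}\big)\ge N^{1-2\eta}.
$$

Consecutive sites are at least $2$ apart. By Gershgorin's theorem, their kernel matrix has least eigenvalue at least $1-2\sum_{j\ge1}e^{-2j^2}>1/2$. Cauchy–Schwarz now gives

$$
\Delta(W)^2\ge\frac12\sum_jn_j^2\ge\frac{N^{2-4\eta}}{2(6t+2)}\ge N^{2-6\eta}.\qquad\square
$$

**Lemma 5.** *Suppose that a balanced dataset has $n$ rational points of norm at most an integer $R\ge1$, and let $J=22R^2+2\lceil\log_2n\rceil$. In time polynomial in $R$ and the input length, one can compute a rational $\tau>0$ and a balanced dataset of $2Jn$ rational points of norm at most $5/8$, whose function $\Delta'$ satisfies*

$$
|\Delta'(W)-\tau\Delta(W)|\le\tau\qquad\text{whenever }W^TW=I.
$$

*Proof.* Let $s_j=j/(2RJ)$ for $j\in[J]$, and let $\ell_j$ be the Lagrange basis polynomials for these nodes. Put

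$$
c_j=\int_0^1\ell_j(s)\,ds,\qquad B=\sum_j|c_j|\ge1,\qquad\tau=\frac1{8nR^2B^2}.
$$

These rational numbers are computable in the stated time. Replace each labeled sample $(x,y)$ by the $2J$ samples

$$
\big((s_j+\tau c_j)x,\;y\big),\qquad\big(s_jx,\;-y\big),\qquad j\in[J].
$$

Their norms are at most $\frac12+\frac18$.

Fix $W$ and $x$, and consider the curve $\gamma(s)=\phi(sW^Tx)$. The formula for Gaussian moments gives

$$
\|\gamma^{(r)}(s)\|^2=(2r-1)!!\,\|W^Tx\|^{2r}\le2^rr!\,R^{2r}.
$$

The Lagrange remainder bound holds for curves in a Hilbert space, as one sees by taking real inner products with unit vectors. Applied to $\gamma'$ at any $s\in[0,1]$, it gives

$$
\Big\|\gamma'(s)-\sum_j\ell_j(s)\gamma'(s_j)\Big\|\le\frac{R^{J+1}\sqrt{2^{J+1}(J+1)!}}{J!}\le R\sqrt{2J+2}\,\Big(\frac{2eR^2}J\Big)^{J/2}\le\frac J2\,2^{-J}\le\frac1{2n}.
$$

Integrating over $[0,1]$ shows that $\sum_jc_j\gamma'(s_j)$ is within $1/(2n)$ of $\gamma(1)-\gamma(0)$.

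Since $\|\gamma''\|\le\sqrt3R^2$, Taylor's theorem gives

$$
\Big\|\sum_j\big[\gamma(s_j+\tau c_j)-\gamma(s_j)\big]-\tau\sum_jc_j\gamma'(s_j)\Big\|\le\tau^2B^2R^2=\frac\tau{8n}.
$$

The signed feature sum of the samples replacing $(x,y)$ is therefore within $\tau/n$ of $\tau y\,[\phi(W^Tx)-\phi(0)]$. Sum over the original samples. The terms $\phi(0)$ cancel because the labels are balanced, and the claim follows. $\square$

**Lemma 6.** *Let $d\ge30$. A balanced dataset of $n$ rational points of norm at most $R$ can be extended, in polynomial time, to a balanced dataset of $40dn$ points of norm at most $\max(R,1/\sqrt2)$ such that:*

- *$\Delta(W)$ is doubled for every $W$;*
- *all features have mean zero and the same positive variance;*
- *the median pairwise distance is $1$.*

*Proof.* Consider the group of $2d$ maps generated by negation and the cyclic shift of coordinates. Duplicate each sample with its label. For each of the $2d-1$ non-identity maps, add one point of each label at the image of the original sample. This gives $4dn$ points.

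Next, place $9n$ points of each label at each of the $2d$ anchors $\pm(e_j+e_{j+1})/2$, with indices modulo $d$. This adds $36dn$ points of norm $1/\sqrt2$.

Coincident points with opposite labels cancel in (4), so $\Delta$ is doubled. The multiset of points is invariant under the group, which gives the second property. Finally, anchors with disjoint supports are at distance exactly $1$. Such pairs form a fraction at least $0.9^2(1-3/d)>1/2$ of all pairs, which gives the third. $\square$

On the output of Lemma 6, the standard protocol multiplies the data and the bandwidth $\sigma=1$ by the same scalar. It therefore leaves the objective unchanged.

*Proof of Theorem 3.* For part 1, apply Theorem 2 with $k=2$, $f(\beta)=e^{-\beta/2}$ and parameter $\eta=\varepsilon/3$. Then apply Lemma 6. If $m_0$ is the original class size, the Yes and No values differ by a factor of at least $m_0/2$. The new class size is $m=40dm_0\le40m_0^{1+\eta}$, so this factor exceeds $2m^{1-\varepsilon}$.

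For part 2, apply Lemma 4 with $\eta=\varepsilon/15$, then Lemma 5 with $R=\lceil N^{2\eta}\rceil$, and then Lemma 6. Every point has norm at most $1/\sqrt2$, so the diameter is at most $\sqrt2\,\sigma$. The class size is $m=80dJN\le N^{1+6\eta}$.

With probability $1-o(1)$, the Yes case has a feasible $W$ with $\Delta(W)\ge2\tau(N^{1-3\eta}-1)$. In the No case, every orthonormal $W$ has $\Delta(W)\le2\tau(3N^{1/2+\eta}+1)$. The corresponding values of $F$ differ by a factor of at least

$$
\frac{N^{1-8\eta}}{16}\ge2N^{1-9\eta}\ge2m^{1-\varepsilon}.
$$

In both parts, the Gaussian objective can be evaluated to polynomially many bits in polynomial time. An algorithm with ratio $m^{1-\varepsilon}$ would therefore distinguish the two cases. This gives P = NP in part 1 and NP $\subseteq$ BPP in part 2. $\square$
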